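# THE TOTAL LEAVE-ONE-OUT ERROR IN LEARNING C² AND HÖLDER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delete each point of a finite sample in turn, and predict the value of a function there by Delaunay interpolation from the other points. We ask how large the sum of these errors can be when nothing is assumed about the placement of the points.

For planar samples whose convex hull is a polygon $H$ with side lengths $\ell_1,\dots,\ell_n$, and functions with second directional derivatives bounded by $2C$, the supremum is exactly

$$C\Big(\frac{2}{\sqrt3}\,\mathrm{area}(H)+\frac12\sum_i\ell_i^2\Big).$$

This strengthens Fejes Tóth's density bound for Minkowski arrangements of discs. It also shows that $(2+2/\sqrt3)\,C/(\epsilon\delta)$ samples from any distribution on the unit square suffice for reliable learning on their convex hull.

In three or more dimensions, no number of samples suffices for all distributions. For densities on $[0,1]^k$ bounded above by $M\ge2$, where $k\ge2$, the number that is necessary and sufficient has order

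$$\frac{1}{\delta h^k}+\frac{M^{k/2-1}}{\delta^{k/2}\,h},\qquad h=(\epsilon/C)^{1/\alpha}.$$

Here $\alpha$ is the Hölder order, and $\alpha=2$ for $C^2$ functions.

**AMS Subject Classification:** 68T05, 41A05, 52C15
**Key Words:** function learning, PAC learning, Delaunay triangulation, leave-one-out error

## 1. Introduction

A function known on a finite set $S\subset[0,1]^k$ can be learned by interpolating linearly over a Delaunay triangulation of $S$. The approximation $\tilde f$ is defined on the convex hull of $S$. Omohundro [12] bounds its error by means of the radii of the Delaunay spheres, and Cooper [3] uses such bounds to study $C^2$ and Hölder functions under uniform sampling.

The PAC model asks for one sample size that serves every distribution. Draw $m$ samples and a test point $X$ independently from the same distribution. We say that the learner *fails* if $X$ is in the convex hull of the samples and $|f(X)-\tilde f(X)|\ge\epsilon$. Learning is *reliable* if failure has probability less than $\delta$.

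The difficulty is that Delaunay simplices near the boundary of the hull can remain long however many samples are taken. This happens even for uniform samples, and it affects the sufficient sample sizes stated in [3], as we explain in Section 5. Belkin, Hsu and Mitra [2] bound the risk in terms of the largest simplex diameter. Liu and Yin [11] obtain rates for continuous densities bounded away from zero and infinity. We assume nothing about the simplices and no lower bound on the density.

Our approach is to add up the leave-one-out errors of an arbitrary set. For the nearest neighbor rule this is a familiar packing argument [7], and passing from such a sum to a learning bound is standard [8]. The closest sharp geometric result is due to Fejes Tóth [4]; see Kadlicskó and Lángi [9] for extensions. He showed that an arrangement of discs, none containing the center of another, has density at most $2\pi/\sqrt3$. Our problem amounts to letting each point lie anywhere in its disc, with the squared radius replaced by the absolute value of the power of the point.

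Theorem 5 solves this problem in the plane. Theorems 9 and 10 give the order of the sample size in higher dimensions. We know of no earlier bound on the planar sum that is independent of the number of points.

## 2. Worst-Case Errors

For $0<\alpha\le1$, let $\mathcal F_\alpha$ consist of the functions with $|f(x)-f(y)|\le C|x-y|^\alpha$. Let $\mathcal F_2$ consist of the $C^2$ functions whose second directional derivatives are bounded in absolute value by $2C$. Throughout, $h=(\epsilon/C)^{1/\alpha}$, and $|W|$ is the volume of a set $W$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on the dimension and $\alpha$.

For $x\in\operatorname{conv}S$, define

$$e_S(x)=\min\Big\{\sum_{s\in S}\lambda_s|s-x|^2:\ \lambda_s\ge0,\ \sum\lambda_s=1,\ \sum\lambda_ss=x\Big\}.$$

Put $e_S(x)=0$ outside the hull, where no prediction is made. A degenerate set is triangulated within its affine hull. The next lemma is well known; see [12], [14].

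**Lemma 1.** *Let $x\in\operatorname{conv}S$. The barycentric coordinates of $x$ in a Delaunay simplex containing it attain the minimum above, and*

$$e_S(x)=\max_{c\in\mathbb R^k}\Big(\min_{s\in S}|c-s|^2-|c-x|^2\Big).\tag{1}$$

*For $f\in\mathcal F_\alpha$ we have $|f(x)-\tilde f(x)|\le Ce_S(x)^{\alpha/2}$, with equality when $\alpha=2$ and $f(x)=C|x|^2$.*

*Proof.* For admissible weights and any $c$,

$$\sum\lambda_s|s-x|^2=\sum\lambda_s|c-s|^2-|c-x|^2\ge\min_s|c-s|^2-|c-x|^2.$$

Equality holds for the Delaunay weights and the circumcenter of their simplex. The error bound follows from Taylor's theorem when $\alpha=2$ and from Jensen's inequality when $\alpha\le1$. □

We call a maximizer in (1) a *center* for $x$. For $p\in S$, write

$$e_p=e_{S\setminus\{p\}}(p),\qquad E(S)=\sum_{p\in S}e_p.$$

Vertices of the hull contribute zero. By Lemma 1, $C\cdot E(S)$ is the worst-case total leave-one-out error over $\mathcal F_2$, and no other choice of triangulations gives a smaller one.

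## 3. Learning in the Plane

We will divide the area of each Delaunay triangle among its corners so that every interior point $p$ collects enough to pay for $e_p$.

### 3.1. Two Bounds at a Sample Point

Consider a triangle with area $A$, angles $\theta_1,\theta_2,\theta_3$ and opposite sides $a_1,a_2,a_3$. Let $t_i=\tan(\theta_i/2)$, and let $\phi(\theta)$ be $\frac34\cot\theta$ truncated to $[-\sqrt3,\sqrt3]$. For $\{i,j,l\}=\{1,2,3\}$ and $r\ge0$, attach to corner $i$ the quantities

$$K_i=\tfrac12\big(a_j^2\cot\theta_j+a_l^2\cot\theta_l\big),\qquad I_i=\tfrac12\big(a_j^2\phi(\theta_j)+a_l^2\phi(\theta_l)\big),$$

$$G_i(r)=\frac{\sqrt3}{\pi}\theta_ir^2+\frac38\Big[(a_j^2-r^2)\cot\theta_j+(a_l^2-r^2)\cot\theta_l\Big]+\frac{rt_i}{8}(a_j+a_l)\Big(1-\frac{r^2}{a_ja_l}\Big).$$

Note that $K_1+K_2+K_3=\sum a_i^2\cot\theta_i=4A$.

**Lemma 2.** *Suppose $S$ spans the plane and meets the boundary of its hull only in vertices. In a Delaunay triangulation of $S$, take sums over the corners at a point $p$. If $p$ is interior, then*

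$$\sum I\ge0\qquad\text{and}\qquad\sum G(\sqrt{e_p})\ge2\sqrt3\,e_p.$$

*If $p$ is a hull vertex between sides of lengths $\ell$ and $\ell'$, then $\sum I\ge-\frac{\sqrt3}{2}(\ell^2+\ell'^2)$.*

*Proof.* The angles $\theta,\theta'$ opposite an interior edge satisfy $\theta+\theta'\le\pi$. Hence $\cot\theta+\cot\theta'\ge0$ and $\phi(\theta)+\phi(\theta')\ge0$. Grouping by edges proves both statements about $I$.

Let $p$ be interior, and let $s$ range over its neighbors. If $\omega_s\ge0$ and $\sum\omega_s(s-p)=0$, the definition of $e_p$ gives

$$\sum\omega_s\big(|s-p|^2-e_p\big)\ge0.\tag{2}$$

We use two classical choices of weights.

The cotangent weights [13] are $\omega_s=\cot\theta+\cot\theta'$. They qualify because the vectors $\frac12\omega_s(s-p)$, turned through a right angle, are the sides of the Voronoi cell of $p$.

Floater's mean value weights [5] are $\omega_s=(t+t')/|s-p|$, where $t,t'$ belong to the two corners at $p$ adjoining the edge $ps$. They qualify because the integral of the unit vector over the angle of a corner is $t$ times the sum of its two bounding unit vectors.

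By (2), the second and third terms of $G(\sqrt{e_p})$ have nonnegative sums. The first terms sum to $2\sqrt3\,e_p$. □

### 3.2. A Worst-Case Bound on a Triangle

Define $\eta_0\approx23.41^\circ$ by $\cot\eta_0=4/\sqrt3$. The truncation in $\phi$ takes effect outside $[\eta_0,\pi-\eta_0]$. Define $J_i$ by

$$\sup_{r\ge0}G_i(r)=\tfrac34K_i+AJ_i.$$

Taking $r=0$ shows that $J_i\ge0$.

**Lemma 3.** *(i) If $\theta_i\le\pi/3$ and $\psi=|\theta_j-\theta_l|/2$, then $J_i\le1/(2+10\tan^2\psi)$.*

*(ii) If no angle exceeds $\pi-\eta_0$, then $J_1+J_2+J_3\le1$.*

*Proof.* Fix corner $i$, drop its index, and call its adjacent sides $b,c$. Set

$$\xi=1-2\cos\theta,\qquad q=3-\xi=4\cos^2\frac\theta2,\qquad\rho=\frac{\sqrt3\,\theta}{\pi t},$$

$$z=\frac{|b-c|}{a},\qquad y=\frac{z^2}{1-z^2},\qquad w=\frac{b+c}{2\sqrt{bc}}\ge1.$$

The identities $a^2-(b-c)^2=4bc\sin^2(\theta/2)$ and $2A=bc\sin\theta$ give

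$$\cot\theta_j+\cot\theta_l=2t(1+y),\qquad w^2=1+(1-q/4)y,\qquad bct=4A/q.$$

Mollweide's formula $z=\sin\psi/\cos(\theta/2)$ gives $qz^2=4\sin^2\psi$ and $qz=|\xi_j-\xi_l|$. Substituting $r=u\sqrt{bc}$ in $G$, we obtain

$$J=\frac1q\sup_{u\ge0}\big[w(u-u^3)-(3-4\rho+3y)u^2\big].\tag{3}$$

With $v=\sin^2(\theta/2)=(1+\xi)/4$,

$$\rho=\frac{2\sqrt3}{\pi}(1-v)\sum_{n\ge0}\frac{(2n)!!}{(2n+1)!!}v^n.$$

Every nonconstant coefficient of this product is negative, so $\rho$ is decreasing and concave in $\xi$. Its tangent at $\xi=0$ yields

$$5-4\rho\ge D:=1+\kappa\xi>0,\qquad\kappa=\frac83-\frac{4\sqrt3}{\pi}=0.46135\ldots$$

Using $u-u^3\le2u-2u^2$ in (3), we get

$$J\le\frac{w^2}{q(D+3y)}=\frac{1-qz^2/4}{q\big(D+(3-D)z^2\big)}.\tag{4}$$

If $\theta\le\pi/3$, then $-1\le\xi\le0$, so $D\le1$. Also $qD\ge2$, since $qD$ is concave in $\xi$ with endpoint values $4(1-\kappa)$ and $3$. Thus $J\le\cos^2\psi/(2+8\sin^2\psi)$, which is (i).

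For (ii), let $\theta_3$ be the largest angle.

*Case 1: $\theta_3\le2\pi/3$.* At each corner $-1\le\xi\le2$, so $D<2$ and $qz^2\le qz\le3$. We rewrite (4) as

$$J\le\frac1{qD}-z^2\,\frac{3/D-1+q/4}{qD+(3-D)qz^2}.\tag{5}$$

The last denominator is at most $qD+3(3-D)=9-\xi D\le9+1/(4\kappa)<9.6$. The numerator is at least $0.29q^2$, because

$$\frac3D-1+\frac q4-0.29q^2=0.14+(1.49-3\kappa)\xi+\Big(\frac{3\kappa^2}{D}-0.29\Big)\xi^2,$$

where $0<1.49-3\kappa<0.11$ and $3\kappa^2/D>0.31$. Hence the term subtracted in (5) is at least $0.03q^2z^2=0.03(\xi_j-\xi_l)^2$.

Partial fractions give

$$\frac1{qD}=\frac13-\frac{3\kappa-1}{9}\,\xi+\frac{\xi^2}{1+3\kappa}\Big(\frac1{9q}+\frac{\kappa^3}{D}\Big).$$

The factor multiplying $\xi^2$ is convex on $[-1,2]$, with endpoint values $0.0881\ldots$ and $0.0680\ldots$. It is therefore below $0.09$. Also $(3\kappa-1)/9>0.04$.

Let $\Xi=\xi_1+\xi_2+\xi_3$. The cosines of the angles of a triangle have sum in $[1,3/2]$, so $0\le\Xi\le1$. Consequently,

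$$\sum J_i\le1-0.04\,\Xi+0.09\sum\xi_i^2-0.03\sum_{j<l}(\xi_j-\xi_l)^2=1-0.04\,\Xi+0.03\,\Xi^2\le1.$$

*Case 2: $2\pi/3<\theta_3\le\pi-\eta_0$.* At the two small corners $\psi\ge\theta_3-\pi/2$, and we use (i).

At corner 3, monotonicity gives $1/4\le\rho\le2/3$. Using $u-u^3\le\frac54u-u^2$ and $w^2\le1+y$ in (3),

$$J_3\le\frac{25(1+y)}{64q(4-4\rho+3y)}\le\frac{25}{256\,q(1-\rho)}=\frac{25}{1024}\cdot\frac{t(1+t^2)}{t-\sqrt3\,\theta_3/\pi}.$$

For constant $\beta$, the function $t(1+t^2)/(t-\beta)$ on $t>\beta$ is a convex function divided by a positive affine one. Its maximum on a closed interval is therefore attained at an endpoint.

If $\theta_3\le5\pi/6$, take $\beta=5\sqrt3/6$ and $\sqrt3\le t\le2+\sqrt3$. Both endpoint values are below $25$, so

$$\sum J_i\le\frac{625}{1024}+2\cdot\frac3{16}<1.$$

Otherwise, take $\beta=1.51>\sqrt3(1-\eta_0/\pi)$ and $3.73\le t\le4.83$. This range suffices because $\cot(\eta_0/2)=(4+\sqrt{19})/\sqrt3<4.83$. Both endpoint values are below $36$, so

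$$\sum J_i\le\frac{900}{1024}+2\cdot\frac1{32}<1.\qquad\square$$

A very flat triangle cannot supply $\sup G$ to its obtuse corner. The next lemma shows that whenever it falls short, it can instead pay that point's entire error.

**Lemma 4.** *For every triangle there are numbers $B_i\ge I_i$ with $B_1+B_2+B_3\le4A$ such that*

$$B_i\ge\min\big(G_i(r),\ I_i+2\sqrt3\,r^2\big)\qquad\text{for all }r\ge0.$$

*Proof.* If no angle exceeds $\pi-\eta_0$, then $I_i\le\frac34K_i$. Take $B_i=\frac34K_i+AJ_i$ and apply Lemma 3(ii).

Now suppose $\eta=\pi-\theta_3=\theta_1+\theta_2<\eta_0$, and scale so that $a_1a_2=1$. Put

$$g_i=a_i^2\big(\tfrac34|\cot\theta_i|-\sqrt3\big),\qquad N=g_1+g_2-g_3=3A-(I_1+I_2+I_3).$$

Then $\frac34K_1=I_1+\frac12(g_2-g_3)$, and symmetrically for corner 2. Define

$$B_1=I_1+\tfrac12(g_2-g_3)_++\tfrac A2,\qquad B_2=I_2+\tfrac12(g_1-g_3)_++\tfrac A2,\qquad B_3=4A-B_1-B_2.$$

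Lemma 3(i) gives $J_1,J_2\le\frac12$, which settles corners 1 and 2.

For corner 3,

$$B_3-I_3=\tfrac12\min(N,g_1)+\tfrac12\min(N,g_2).$$

Here $N=\frac32\sin\eta+2\sqrt3\cos\eta\ge2\sqrt3$, since $\tan(\eta/2)\le\sqrt3/4$. Also $a_1^2=\sin\theta_1/\sin\theta_2$, so

$$g_1\ge\tfrac34a_1^2(\cot\theta_1-\cot\eta)=\frac3{4\sin\eta},$$

and likewise for $g_2$. Writing $\nu=\sqrt3/(8\sin\eta)$, we have

$$B_3-I_3\ge2\sqrt3\min(1,\nu).\tag{6}$$

It remains to prove $G_3(r)\le B_3$ when $r^2>\min(1,\nu)$. By the law of sines, $a_i\cot\theta_i$ is proportional to $\cos\theta_i$. Hence

$$(a_1^2-1)\cot\theta_1+(a_2^2-1)\cot\theta_2=(a_1-a_2)(a_1\cot\theta_1-a_2\cot\theta_2)\le0.$$

It follows that

$$G_3(r)\le\sqrt3\,r^2+(1-r^2)Q,\qquad Q=\tfrac38(\cot\theta_1+\cot\theta_2)+\tfrac18rt_3(a_1+a_2).$$

Let $\Delta=(a_1-a_2)^2$, so that $I_3=\sqrt3+\frac{\sqrt3}2\Delta$. If $r\ge1$, then $Q\ge\sqrt3$ gives $G_3(r)\le\sqrt3\le I_3\le B_3$.

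If $\nu<r^2<1$, we use $\cot\theta_1+\cot\theta_2=a_3^2/\sin\eta$ and $t_3\le2/\sin\eta\le(a_1+a_2)/\sin\eta$. These give

$$Q\le\frac{(a_1+a_2)^2}{2\sin\eta}=\frac{4\nu}{\sqrt3}(4+\Delta).$$

Since $16\nu>3$ and $4\nu(1-r^2)\le1$,

$$\sqrt3\,\big(G_3(r)-I_3\big)\le(1-r^2)(16\nu-3)+\Delta\big(4\nu(1-r^2)-\tfrac32\big)\le(1-\nu)(16\nu-3)\le6\nu.$$

The last step holds because $16\nu^2-13\nu+3$ has negative discriminant. By (6), $G_3(r)\le B_3$. □

### 3.3. The Total Error

**Theorem 5.** *Let $H$ be a convex polygon with side lengths $\ell_1,\dots,\ell_n$. Over all finite sets $S$ with convex hull $H$,*

$$\sup_SE(S)=\frac2{\sqrt3}\,|H|+\frac12\sum_{i=1}^n\ell_i^2.$$

*In particular, the supremum of $E(S)$ over finite subsets of the unit square is $2+2/\sqrt3$.*

*Proof.* We begin with the upper bound. Move any boundary points other than vertices slightly into the interior of $H$. Keeping the centers in (1) fixed shows that this decreases $E(S)$ by an arbitrarily small amount, if at all. We may therefore assume that Lemma 2 applies.

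Give every corner of a Delaunay triangulation its number $B$ from Lemma 4, and let $p$ be interior. If some corner at $p$ has $B\ge I+2\sqrt3e_p$, then

$$\sum B\ge\sum I+2\sqrt3e_p\ge2\sqrt3e_p.$$

Otherwise every corner at $p$ has $B\ge G(\sqrt{e_p})$, and Lemma 2 gives the same conclusion. At the hull vertices we use $B\ge I$. Adding over all points,

$$4|H|\ge2\sqrt3\,E(S)-\sqrt3\sum\ell_i^2.$$

For the lower bound, fix $d>0$ and an integer $N\ge2$, and let $\zeta>0$ be small. Let $S$ contain the vertices of $H$. Add the points of a triangular lattice of spacing $d$ that lie in $H$ at distance at least $2d$ from its boundary. For each side, choose coordinates in which it is $[0,\ell]\times\{0\}$ with $H$ above it, and add

$$p_j=\big(j\ell/N,\ \zeta^{2(N-j)}\big),\qquad1\le j<N.$$

Each lattice point has $e_p\ge d^2$. As $d\to0$, there are $(1+o(1))\,2|H|/(\sqrt3d^2)$ of them.

For $p_j$, consider

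$$Q_j(x,y)=\Big(x-\frac{(j-1)\ell}N\Big)(x-\ell)+y^2+\zeta^{1-2(N-j)}y.$$

This is a squared distance to a fixed point, minus a constant. It is nonnegative at the ends of the side and at $p_i$ for $i<j$. At every remaining point of $S\setminus\{p_j\}$, it tends to $+\infty$ as $\zeta\to0$. Thus, for small $\zeta$, (1) gives

$$e_{p_j}\ge-Q_j(p_j)=\frac{(N-j)\ell^2}{N^2}-o(1).$$

The side contributes at least $\frac12\ell^2(1-1/N)-o(1)$. Let $\zeta\to0$, and then let $N\to\infty$ and $d\to0$.

For a convex polygon in the unit square, the projections of the sides on either axis have length at most $1$ each and at most $2$ in total. Hence $\sum\ell_i^2\le4$, with equality for the square itself. For collinear $S$, $E(S)$ is the sum of the products of consecutive gaps, which is at most $\frac12(\operatorname{diam}S)^2\le1$. □

Except at hull vertices, $e_p$ is at least the squared distance from $p$ to its nearest neighbor. Fejes Tóth's bound for discs of bounded radius follows. Take the centers within distance $R$ of the origin and surround them by points at roughly unit spacing on a slightly larger circle. The boundary term is then $O(R)$.

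### 3.4. Sufficient Samples for Reliable Learning in the Plane

**Corollary 6.** *For every distribution on $[0,1]^2$ and every $f\in\mathcal F_\alpha$, learning is reliable whenever*

$$m\ge\Big(2+\frac2{\sqrt3}\Big)\cdot\Big(\frac C\epsilon\Big)^{2/\alpha}\cdot\frac1\delta.$$

*Proof.* The samples and $X$ are exchangeable. A repeated point has leave-one-out error zero, so Theorem 5 gives

$$\mathbb E\,e_S(X)\le\frac{2+2/\sqrt3}{m+1}.$$

Failure implies $e_S(X)\ge h^2$ by Lemma 1. Apply Markov's inequality. □

Theorem 10 will show that this order is optimal. We claim sharpness of the constant only in Theorem 5.

## 4. Learning in Higher Dimensions

For $k\ge3$, $E(S)$ is unbounded. For example, take the vertices of an $n$-gon at heights $0$, $\frac12$ and $1$. Each of the $n$ middle points has $e_p=\frac14$. We will see that large errors can be numerous only when their centers are far away, and that points with distant centers occupy little volume.

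### 4.1. Counting Large Errors

We use Mahler's inequality in the following form (see [10]). If $W\subset\mathbb R^d$ is a convex body with $0$ in its interior, then its polar $W^\circ$ satisfies $|W|\,|W^\circ|\gtrsim1$. The idea of counting by pairing a region with its polar comes from work of Arya, da Fonseca and Mount [1] on polytope approximation.

**Lemma 7.** *Let $\Lambda_p(c)=2c\cdot x_p-b_p$ be finitely many affine functions, with $x_p\in[0,1]^d$. Let $R\ge1$ and $0<\tau\le2d$, and let $W_p$ be the part of $[-2R,2R]^d$ where $\Lambda_p$ is maximal. Suppose that each $p$ in an index set $\mathcal P$ has a point $c_p\in[-R,R]^d$ with $\Lambda_p(c_p)\ge\Lambda_q(c_p)+\tau$ for all $q\ne p$. Then*

$$\#\mathcal P\lesssim\tau^{-d/2}\Big(\sum_{p\in\mathcal P}|W_p|\Big)^{1/2}.$$

*Proof.* For $p\in\mathcal P$, put $U_p=x_p+\frac\tau8(W_p-c_p)^\circ$. Since $W_p-c_p$ contains $[-\frac\tau{2d},\frac\tau{2d}]^d$, all the $U_p$ lie in $[-d,d+1]^d$.

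These sets are disjoint. Suppose that $x_p+u_p=x_q+u_q\in U_p\cap U_q$ with $p\ne q$. Write

$$v=c_q-c_p,\qquad a=(\Lambda_q-\Lambda_p)(c_q)\ge\tau,\qquad b=(\Lambda_p-\Lambda_q)(c_p)\ge\tau.$$

The concave function $\Lambda_p-\max_{s\ne p}\Lambda_s$ is at least $\tau$ at $c_p$ and equals $-a$ at $c_q$. Hence $c_p+\frac\tau{\tau+a}v\in W_p$, and so $u_p\cdot v\le(\tau+a)/8\le a/4$. Similarly $-u_q\cdot v\le b/4$. This gives the contradiction

$$a+b=2v\cdot(x_q-x_p)=2v\cdot(u_p-u_q)\le(a+b)/2.$$

Thus $\sum|U_p|\lesssim1$. Mahler's inequality gives $(|U_p||W_p|)^{1/2}\gtrsim\tau^{d/2}$. Sum over $\mathcal P$ and apply the Cauchy–Schwarz inequality. □

**Lemma 8.** *Let $k\ge3$, $R\ge4$ and $0<\tau\le k$, and let $S\subset[0,1]^k$ be finite. The number of $p\in S$ that have $e_p\ge\tau$ and, relative to $S\setminus\{p\}$, a center $c_p\in[-R,R]^k$ is*

$$\lesssim\tau^{-k/2}+R^{(k-2)/2}\,\tau^{-(k-1)/2}.$$

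*Proof.* Take $\Lambda_p(c)=2c\cdot p-|p|^2$, which is maximal exactly on the Voronoi cell $V_p$. Lemma 7 bounds the number of points with $\|c_p\|_\infty\le4$ by $O(\tau^{-k/2})$.

Now let $L\ge4$, and consider the points with $L<\|c_p\|_\infty\le2L$. The segment from $p$ to $c_p$ leaves $[-L,L]^k$ after at least a fraction $(L-1)/(2L+1)\ge\frac13$ of its length. The function $\Lambda_p-\max_{s\ne p}\Lambda_s$ is concave and nonnegative at $p$, so it is at least $\tau/3$ at the exit point.

Fix one of the $2k$ facets of $[-L,L]^k$, and let $\mathcal P$ consist of the points whose segments exit there. We apply Lemma 7 in the hyperplane of that facet, with $d=k-1$. Here $W_p$ is the section of $V_p\cap[-2L,2L]^k$ by the hyperplane.

To bound these sections, note that the cell of a hull vertex $v$ contains the translate by $v$ of the normal cone of the hull at $v$. The normal cones tile $\mathbb R^k$. Hence the cells of the hull vertices occupy volume at least $(4L-2)^k$ in $[-2L,2L]^k$, leaving $O(L^{k-1})$ for all other cells.

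No point of $\mathcal P$ is a hull vertex. Each of their cells contains the cone over $W_p$ with apex $p$, whose volume is at least $(L-1)|W_p|/k$. Therefore $\sum_{\mathcal P}|W_p|\lesssim L^{k-2}$, and

$$\#\mathcal P\lesssim L^{(k-2)/2}\tau^{-(k-1)/2}.$$

Sum over the facets and over $L=4,8,16,\dots$ below $R$. □

### 4.2. Sufficient Samples for Bounded Densities

**Theorem 9.** *Let $k\ge3$. For every distribution on $[0,1]^k$ with density at most $M$, and every $f\in\mathcal F_\alpha$,*

$$P[\text{failure}]\lesssim\frac1{mh^k}+\frac{M^{1-2/k}}{(mh)^{2/k}}.$$

*Proof.* Fix $0<\tau\le k$ and $R\ge4$, and consider the event $\tau\le e_S(X)<2\tau$. Exchangeability and Lemma 8 bound the probability that it occurs and $X$ has a center in $[-R,R]^k$.

For the rest of the event, condition on $S$. We may assume that its hull has positive volume. By (1), $e_S(x)+|x|^2$ is convex on the hull. Inside each Delaunay simplex its gradient is $2c$, where $c$ is the circumcenter.

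Thus, along almost every line parallel to the $i$th axis, $c_i$ is nondecreasing. On the interval where $c_i>R$, we have $\partial_ie_S=2(c_i-x_i)\ge R$. So $0\le e_S<2\tau$ holds on a part of that interval of length at most $2\tau/R$. The same applies where $c_i<-R$. The test points in question therefore occupy volume at most $4k\tau/R$.

Combining the two estimates,

$$P[\tau\le e_S(X)<2\tau]\lesssim\frac{\tau^{-k/2}}m+\frac{R^{(k-2)/2}\tau^{-(k-1)/2}}m+\frac{M\tau}R.$$

Choose $R=\max\big(4,(Mm)^{2/k}\tau^{(k+1)/k}\big)$. If $R>4$, the last two terms are equal. If $R=4$, the second is absorbed by the first. In either case the bound is

$$\lesssim\tau^{-k/2}/m+M^{1-2/k}m^{-2/k}\tau^{-1/k}.$$

Failure implies $h^2\le e_S(X)\le k$, so summing over $\tau=h^2,2h^2,4h^2,\dots$ completes the proof. □

Integrating this tail bound gives $\mathbb E\,e_S(X)\lesssim M^{1-2/k}m^{-2/k}$, whatever the shape of the support.

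For Hölder functions one can also predict outside the hull by using the nearest sample, as in [11]. Among any $m+1$ points of the cube, $O(h^{-k})$ are at distance at least $h$ from all the others. Hence Theorem 9 remains true when failures outside the hull are counted.

## 5. Necessary Samples for Reliable Learning

The lower bound holds for every method of triangulation. Its first term uses the usual device of randomly chosen bumps (compare [6]). Its second term uses thin cells in convex position.

**Theorem 10.** *Let $k\ge2$, $M\ge2$ and $m\ge4^k$, and suppose $L:=2^{1+1/\alpha}h\le1/(32k)$. For any rule that interpolates linearly over simplices on the sample points, there are a distribution on $[0,1]^k$ with density at most $M$ and an $f\in\mathcal F_\alpha$ such that*

$$P[\text{failure}]\gtrsim\min\Big(1,\ \frac1{mh^k}+\frac{M^{1-2/k}}{(mh)^{2/k}}\Big).$$

*Proof.* Note that $C(L/2)^\alpha=2\epsilon$. Both constructions use $N\le m$ nonoverlapping parallelepipeds, called cells, in the half $x_k\le\frac12$ of the cube. Each cell has volume at least $1/(Mm)$ and carries mass $1/m$, spread uniformly. The remaining mass is uniform on the other half. The density is then at most $M$.

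Identify each cell affinely with $[-1,1]^k$. Its *core* is $[-\frac14,\frac14]^k$. Its *corners* are the $2^k$ boxes in which every coordinate has absolute value at least $\frac34$.

Let $\mathcal E$ be the event that $X$ lies in the core of a cell containing exactly $2^k$ samples, one in each corner. On this event $X\in\operatorname{conv}S$, since there is a sample in every orthant about $X$ in the cell's coordinates. Moreover,

$$P[\mathcal E]=\frac N{4^km}\cdot\frac{m!}{(m-2^k)!}\,(8^km)^{-2^k}\Big(1-\frac1m\Big)^{m-2^k}\gtrsim\frac Nm.$$

*The first term.* Let $L'=\max(L,m^{-1/k})\le\frac14$. Take as cells $N=\lfloor1/(4L')\rfloor^k$ cubes of side $2L'$ in $[0,\frac12]^k$. Then $N/m\gtrsim\min(1,1/(mh^k))$. On $\mathcal E$, every sample is at distance at least $L/2$ from the core containing $X$.

For $\alpha=2$, the function $C|x|^2$ then has error at least $2\epsilon$.

For $\alpha\le1$, select cores by independent fair coins, let $Z$ be their union, and put

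$$f(x)=C\big(L/2-\operatorname{dist}(x,Z)\big)_+^\alpha.$$

On $\mathcal E$, the coin of the core containing $X$ affects no sample value, but it decides whether $f(X)$ is $0$ or $2\epsilon$. Some fixed choice of $Z$ therefore fails with probability at least $P[\mathcal E]/2$.

*The second term.* Put $\sigma=(MmL)^{-1/k}$, so that

$$\frac{M^{1-2/k}}{(mL)^{2/k}}=\frac1{mL\sigma^{k-2}}.\tag{7}$$

If $\sigma>L$, this is at most $1/(mL^k)$, and the first construction suffices. Assume $\sigma\le L$.

Write $x=(y,x_k)$. Set $\sigma_i=\sigma$ for $i\le k-2$ and $\sigma_{k-1}=L$. For each $v\in(0,\frac1{8k}]^{k-1}$ with $v_i\in4\sigma_i\mathbb Z$ for all $i$, let $\Lambda_v(y)=2v\cdot y-|v|^2$, and form the cell

$$\big\{x:\ |y_i-v_i|\le\sigma_i\text{ for all }i,\quad0\le x_k-\Lambda_v(y)\le\sigma^2\big\}.$$

Its volume is $2^{k-1}\sigma^kL\ge1/(Mm)$. It lies in the lower half of the cube, since $\Lambda_v\ge0$ over its base and $\Lambda_v\le\frac14$ on $[0,1]^{k-1}$. There are $\gtrsim1/(L\sigma^{k-2})$ such cells. Keep all of them, or $m$ of them if there are more than $m$.

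On the cell of any $v'\ne v$,

$$x_k-\Lambda_v(y)\ge|y-v|^2-|y-v'|^2\ge8\sigma^2.$$

The bound $x_k-\Lambda_v(y)\ge8\sigma^2$ also holds on the upper half of the cube. This affine function lies in $[0,\sigma^2]$ on the cell of $v$. Hence any convex combination of samples representing a point of that cell puts weight at least $\frac78$ on samples in the cell.

Take $f(x)=Cx_{k-1}^2$ if $\alpha=2$, and otherwise

$$f(x)=C\big(\operatorname{dist}(x_{k-1},4L\mathbb Z)-L/4\big)_+^\alpha.$$

On $\mathcal E$, the error is at least $\frac78C(L/2)^\alpha>\epsilon$. Together with (7), this proves the theorem. □

Let $m^*$ be the least integer such that Delaunay learning is reliable for all $m\ge m^*$, all $f\in\mathcal F_\alpha$ and all densities at most $M$. Corollary 6 and Theorems 9 and 10 give the following.

**Corollary 11.** *Let $k\ge2$ and $M\ge2$. If $h$ and $\delta$ are below positive constants depending only on $k$ and $\alpha$, then*

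$$m^*=\Theta\Big(\Big(\frac C\epsilon\Big)^{k/\alpha}\cdot\frac1\delta+\Big(\frac C\epsilon\Big)^{1/\alpha}\cdot\frac{M^{k/2-1}}{\delta^{k/2}}\Big),$$

*with implied constants depending only on $k$ and $\alpha$. In particular, one sample size serves all distributions when $k=2$, and none does when $k\ge3$.*

Finally, we compare these bounds with Theorems 1 and 5 of [3], which state sufficient sizes logarithmic in $1/\delta$ for uniform samples. Their proofs take every Delaunay sphere to be small once each cube of a fine grid contains a sample. This is not true of spheres that reach far outside the domain, and for $k\ge2$ a logarithmic bound cannot hold on the whole hull.

To see this, use the single cell $[0,\sigma]^{k-1}\times[0,1]$, with $\sigma^{k-1}=1/m$. Add to $\mathcal E$ the requirement that $[0,8k\sigma]^{k-1}\times[0,1]$ contain no further samples. For large $m$ this event has probability $\gtrsim1/m$. The affine function $x_1+\dots+x_{k-1}$ shows, as above, that weight at least $\frac78$ falls on the corner samples. The function $Cx_k^2/2$ belongs to every $\mathcal F_\alpha$, and on this event its error is at least $7C/256$. Thus, for fixed $\epsilon\le7C/256$ and $\delta\to0$, even the uniform distribution requires

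$$m=\Omega(1/\delta).$$
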